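\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}

\def\na{\overline{a}}
\def\nc{\overline{c}}
\def\nd{\overline{d}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\begin{document}

\title[]{On the Rigidity of Outcome-Free Bias Attenuation by a Non-Differentially Mismeasured Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the effect of a binary treatment is confounded by unobserved variables, for which non-differential proxies are available. In certain symmetric binary models, the proxy-adjusted effect is known to lie between the crude and the true effects whatever the outcome. We ask which other models have this property. Under the standard ordering assumptions on the treatment and the proxies, with positive error densities, we find them all. Among any number of independent confounders, discrete or continuous, only one may affect the treatment, it must be effectively binary, and its prevalence must take one particular value. In every other such model, adjusting creates bias for some outcome whose crude effect is exact. Without ordering assumptions, we determine which confounders admit a noisy proxy with the property, and which models with several binary confounders have it at every error rate. The latter come from perfect colorings of the hypercube.
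\end{abstract}

\maketitle

\begin{figure}[t]
\begin{tabular}{c|c}
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (2,0) (Y) {$Y$};
\node at (1,1.3) (C) {$C$};
\node at (1,2.4) (D) {$D$};
\path[->] (A) edge (Y) (C) edge (A) (C) edge (Y) (C) edge (D);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (2,0) (Y) {$Y$};
\node at (0,1.3) (C1) {$C_1$};
\node at (1,1.3) {$\cdots$};
\node at (2,1.3) (Ck) {$C_k$};
\node at (0,2.4) (D1) {$D_1$};
\node at (2,2.4) (Dk) {$D_k$};
\path[->] (A) edge (Y) (C1) edge (A) (C1) edge (Y) (Ck) edge (A) (Ck) edge (Y) (C1) edge (D1) (Ck) edge (Dk);
\end{tikzpicture}
\end{tabular}
\caption{Left: An arbitrary latent confounder and its proxy. Right: Independent latent confounders, each with its own proxy.}\label{fig:graphs}
\end{figure}

\section{Introduction}

Suppose that an unobserved variable $C$ confounds the effect of a binary treatment $A$ on an outcome $Y$. Suppose also that we observe a proxy $D$ that is independent of $(A,Y)$ given $C$, as in Figure \ref{fig:graphs}. We would like to know that adjusting for $D$ moves the crude effect towards the true one without overshooting it, that is, that it attenuates the bias.

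\citet{Greenland1980} argues that it does. \citet{OV2012} prove it for binary $C$ and $D$ when $C$ acts on $Y$ in the same direction in both treatment arms, and they show that it can fail otherwise. \citet{OV2013}, \citet{Pena2020}, \citet{Penaetal2021} and \citet{Sjolander2022} give further results for binary, ordinal and categorical confounders. The most general result that we know of for ordered confounders is due to \citet{ZhangLee2024}. It allows any real-valued $C$, and it keeps the same-direction assumption. \citet{Pena2021} obtains a result of another kind: If $C$ and $D$ are binary and the distribution of $(A,C,D)$ is suitably symmetric, then attenuation holds with no assumption on $Y$ at all. Such a guarantee is attractive because it covers every outcome of a study at once.

In this paper, we ask how far this outcome-free guarantee extends. In particular, does it have an analogue for a confounder with three levels, for a continuous confounder, or for two confounders? Section \ref{sec:safe} gives a general criterion and solves the binary case. Section \ref{sec:ordered} contains the main result: In the setting of Zhang and Lee with positive error densities, there are no examples other than the binary ones. Sections \ref{sec:gap} and \ref{sec:cube} drop the ordering assumptions and describe the examples that then appear. Section \ref{sec:discussion} discusses the results. All the proofs are in the supplementary material.

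\section{Characterizing Safe Adjustment}\label{sec:safe}

Consider the left graph in Figure \ref{fig:graphs}, where $A$ takes values $a$ and $\na$, and $C$ and $D$ are arbitrary. The true, crude and observed risk differences are
\begin{align*}
RD_{true}&=E\big[E[Y|a,C]-E[Y|\na,C]\big],\\
RD_{crude}&=E[Y|a]-E[Y|\na],\\
RD_{obs}&=E\big[E[Y|a,D]-E[Y|\na,D]\big].
\end{align*}
We call the distribution of $(A,C,D)$ the \emph{design}. A design is \emph{safe} if $RD_{obs}$ lies between $RD_{true}$ and $RD_{crude}$ for every choice of $p(Y|A,C)$ with $Y$ bounded. We write
\[
\pi=p(a), \qquad S=p(a|C), \qquad T=p(a|D)=E[S|D].
\]
We assume throughout that $0<S<1$ and that $T$ is not constant. The latter only excludes the case where $RD_{obs}=RD_{crude}$ for every outcome. Statements about random variables hold almost surely, and densities are taken with respect to a $\sigma$-finite measure $\nu$, so that they include probability mass functions.

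Our starting point reads as follows in this terminology.

\begin{theorem}[Pe\~na, 2021, Theorems 2 and 3]\label{the:pena}
Let $C$ and $D$ be binary, with $p(c)=0.5$, $p(a|c)=p(\na|\nc)$ and $p(d|c)=p(\nd|\nc)$. If $p(a|c)$ and $p(d|c)$ are on the same side of $0.5$, then the design is safe.
\end{theorem}

The next theorem turns safety into two equations.

\begin{theorem}\label{the:criterion}
The following are equivalent.
\begin{enumerate}
\item[(i)] The design is safe.
\item[(ii)] No binary outcome has $RD_{true}=RD_{crude}=0\neq RD_{obs}$.
\item[(iii)] There is a constant $\rho$ such that
\begin{equation}\label{eq:criterion}
E\Big[\frac{1}{T}\Big|C\Big]=\frac{\rho}{S}+\frac{1-\rho}{\pi},
\qquad
E\Big[\frac{1}{1-T}\Big|C\Big]=\frac{\rho}{1-S}+\frac{1-\rho}{1-\pi}.
\end{equation}
\end{enumerate}
In that case, $RD_{obs}=\rho RD_{true}+(1-\rho)RD_{crude}$ for every outcome. Moreover, $0<\rho\leq 1$, and $\rho=1$ only if $S=T$.
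\end{theorem}

Thus, a safe design removes the same fraction $\rho$ of the bias for all outcomes. Any other design produces a spurious effect for some outcome that needed no adjustment. Since the true and crude effects in (ii) are null, this failure also occurs for the risk ratio and the odds ratio. Note that Equation \ref{eq:criterion} asks that a linear extrapolation of the weights $1/T$ and $1/(1-T)$ be conditionally unbiased for the true weights. Conditionally unbiased weights are studied by \citet{McCaffrey2013}.

For a binary confounder, the equations are easy to solve.

\begin{theorem}\label{the:binary}
Let $C$ be binary, let $D$ be arbitrary, and let
\[
\lambda(x)=\int\frac{p(d|c)p(d|\nc)}{x\,p(d|c)+(1-x)\,p(d|\nc)}\,\mathrm{d}\nu .
\]
The design is safe if and only if
\begin{equation}\label{eq:balance}
\lambda(p(c|a))=\lambda(p(c|\na)).
\end{equation}
Given $p(A|C)$ and an everywhere positive $p(D|C)$, this holds for exactly one value of $p(c)\in(0,1)$. If $D$ is binary, then Equation \ref{eq:balance} is equivalent to
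\begin{equation}\label{eq:product}
p(c)^2\,p(a|c)p(\na|c)\,p(d|c)p(\nd|c)=p(\nc)^2\,p(a|\nc)p(\na|\nc)\,p(d|\nc)p(\nd|\nc).
\end{equation}
\end{theorem}

The three symmetries in Theorem \ref{the:pena} make the two sides of Equation \ref{eq:product} agree factor by factor, but none of them is necessary. For instance, the design with $p(c)=9/29$, $p(a|c)=0.5$, $p(d|c)=0.8$ and $p(a|\nc)=p(d|\nc)=0.1$ is safe.

\section{Ordered Confounders}\label{sec:ordered}

Consider now the right graph in Figure \ref{fig:graphs}, where $C=(C_1,\ldots,C_k)$ and $D=(D_1,\ldots,D_k)$ have real components and $k\geq1$. We call the design \emph{ordered} if the following hold.
\begin{enumerate}
\item[(O1)] The pairs $(C_j,D_j)$ are mutually independent.
\item[(O2)] The densities $p(d_j|c_j)$ are positive and have monotone likelihood ratio, i.e., $p(d_j|c_j')/p(d_j|c_j)$ is non-decreasing in $d_j$ whenever $c_j'\geq c_j$.
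\item[(O3)] The propensity score $p(a|c)$ is non-decreasing in each $c_j$, and it is bounded away from $0$ and $1$.
\end{enumerate}
The distributions of the $C_j$ are unrestricted. Condition (O2) covers additive Gaussian or Laplace error, and binary proxies that follow a logistic or probit regression.

\citet[Theorem 1 and the subsequent remark]{ZhangLee2024} show that ordered designs attenuate the bias when $E[Y|a,C]$ and $E[Y|\na,C]$ are both non-decreasing or both non-increasing. They do not need the densities to be positive. The following theorem is our main result. It lists all the ordered designs for which their assumption on the outcome can be removed.

\begin{theorem}\label{the:main}
An ordered design is safe if and only if there are an index $j$ and a binary non-decreasing function $Z$ of $C_j$ such that
\begin{enumerate}
\item[(i)] $p(A|C)$ and $p(D_j|C_j)$ depend on $C$ only through $Z$, and
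\item[(ii)] the design $(A,Z,D_j)$ satisfies Equation \ref{eq:balance}.
\end{enumerate}
For every other ordered design, there is a binary outcome with $E[Y|a,C]$ non-decreasing, $E[Y|\na,C]$ non-increasing, and $RD_{true}=RD_{crude}=0\neq RD_{obs}$.
\end{theorem}

In particular, an ordered design is never safe if two confounders affect the treatment. Nor is it safe if a confounder that affects the treatment has more than two levels and is measured with additive error. This holds however accurate the proxies are and however symmetric the design is.

To illustrate the theorem, let $C_1$ and $C_2$ indicate whether a gene variant is inherited from the mother and from the father, independently and with probability $0.5$ each. Let each indicator be misread with probability $0.1$, and let $S=0.1$, $0.5$ or $0.9$ for carriers of zero, one or two copies. This design has all the symmetries of Theorem \ref{the:pena}, but it is not safe. For a concrete failure, let $Y=1$ exactly for the treated with one copy and the untreated with zero or two. Then, $RD_{true}=RD_{crude}=0$. However, a carrier of one copy has $T=0.18$, $0.5$ or $0.82$ with probabilities $0.09$, $0.82$ and $0.09$, which gives
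\[
RD_{obs}=\frac12\Big(\frac{0.09}{0.18}+\frac{0.82}{0.5}+\frac{0.09}{0.82}\Big)-1\approx0.125 .
\]

\section{Gaps in the Propensity Score}\label{sec:gap}

We now return to the left graph in Figure \ref{fig:graphs}. For continuous confounders, safety fails without any independence or monotonicity assumption.

\begin{theorem}\label{the:continuous}
Let $C$ be a random vector with connected support. On that support, let $p(a|c)$ be continuous, and let $p(d|c)$ be positive and continuous in $c$ for each $d$. Then, the design is not safe.
\end{theorem}

This contrasts with linear path diagrams, where attenuation holds for all values of the coefficients \citep[Theorem 13]{Pena2021}. The obstacle here is that some individuals have a propensity score arbitrarily close to $\pi$. If we are free to choose the proxy, then this is the only obstacle. Call a proxy \emph{noisy} if it takes finitely many values and the probabilities $p(d|C)$ are bounded away from zero.

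\begin{theorem}\label{the:gap}
Let $p(A,C)$ be given, with $S$ bounded away from $0$ and $1$. Some noisy proxy yields a safe design if and only if $S$ is bounded away from $\pi$. In that case, the proxy can be chosen to have three values. It cannot have two values unless $S$ has two values.
\end{theorem}

The theorem shows that the likelihood ratio condition cannot be deleted from Theorem \ref{the:main}. Note that some restriction to noisy proxies is needed. A proxy that reveals $C$ with probability $\rho$ and is missing otherwise satisfies Equation \ref{eq:criterion} for every $p(A,C)$.

\section{Unknown Error Rates}\label{sec:cube}

Theorem \ref{the:pena} can be applied without knowing the misclassification rate. We now identify the designs with several binary confounders that share this feature. The confounders may be dependent, and the propensity score need not be monotone.

Call a function $f:\{-1,1\}^k\to\{-1,1\}$ \emph{regular of degree} $s\geq1$ if, at every point, exactly $s$ of the $k$ single-coordinate flips change its value. These are the perfect $2$-colorings of the hypercube with symmetric parameters, see \citet{FonDerFlaass2007}. Examples are $c_1$, $c_1c_2c_3$ and $(c_1c_3+c_1c_4+c_2c_3-c_2c_4)/2$.

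\begin{theorem}\label{the:cube}
Let $C$ take every value in $\{-1,1\}^k$ with positive probability, and let $p(A|C)$ be given. Let $D$ be obtained by flipping the components of $C$ independently with probability $\varepsilon\in(0,0.5)$. If the design is safe for infinitely many $\varepsilon$, then it is safe for all. This happens if and only if there is a regular function $f$ such that
\begin{enumerate}
\item[(i)] $S$ is a function of $f(C)$,
\item[(ii)] $T$ is a function of $f(D)$ for each $\varepsilon$, and
\item[(iii)] $p(f(C)=1|a)=p(f(C)=-1|\na)$.
\end{enumerate}
If $C$ is uniform, then these conditions reduce to $S=(1+\beta f(C))/2$ with $0<|\beta|<1$. In that case,
\begin{equation}\label{eq:pearl}
RD_{obs}-RD_{true}=\frac{1-\delta^2}{1-\beta^2\delta^2}\,(RD_{crude}-RD_{true})
\end{equation}
where $\delta=(1-2\varepsilon)^s$ and $s$ is the degree of $f$.
\end{theorem}

The outcome may depend on all of $C$, and not only on $f(C)$. Since $f$ may involve many confounders, the monotonicity in (O3) cannot be deleted from Theorem \ref{the:main} either. For $k=1$, the factor in Equation \ref{eq:pearl} is the relative distance that \citet[Figure 2]{Pena2021} studies by simulation, and $\delta$ is the Youden index. It coincides with the factor that \citet{Pearl2013} derives for linear path diagrams.

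\section{Discussion}\label{sec:discussion}

One might hope that the outcome-free guarantee of \citet{Pena2021} is the first case of a general principle for symmetric designs. We have shown that, among ordered designs, it is confined to a single binary confounder with one particular prevalence. For every other ordered design, any attenuation theorem must assume something about the outcome, and monotonicity within each arm is not enough.

Our results concern exact safety, and the bias that an unsafe design creates may be small. We have not determined whether Theorem \ref{the:main} has an analogue for dependent confounders, nor whether the uniform case of Theorem \ref{the:cube} still holds when safety is required at a single error rate.

\section*{Supplementary Material: Proofs}

Let $m_a=E[Y|a,C]$ and $m_{\na}=E[Y|\na,C]$, which can be any bounded functions of $C$. The causal graph gives $E[Y|a,D]=E[m_aS|D]/T$, and similarly for $\na$. Hence, the biases $RD_{crude}-RD_{true}$ and $RD_{obs}-RD_{true}$ are the linear functionals
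\begin{align*}
B_{crude}(m_a,m_{\na})&=E\Big[m_a\Big(\frac{S}{\pi}-1\Big)\Big]-E\Big[m_{\na}\Big(\frac{1-S}{1-\pi}-1\Big)\Big],\\
B_{obs}(m_a,m_{\na})&=E\Big[m_a\Big(\frac{S}{T}-1\Big)\Big]-E\Big[m_{\na}\Big(\frac{1-S}{1-T}-1\Big)\Big].
\end{align*}
Each of the four ratios has mean one. So, the functionals are finite, and they do not change when a constant is added to either argument.

\begin{proof}[Proof of Theorem \ref{the:criterion}]
Clearly, (i) implies (ii). Assume (ii), and suppose that some pair $(m_a,m_{\na})$ has $B_{crude}=0\neq B_{obs}$. Center both functions, multiply them by the same small positive number, and add $0.5$. The result defines a binary outcome that contradicts (ii). Therefore, $B_{obs}$ vanishes on the kernel of $B_{crude}$ and, thus,
\begin{equation}\label{eq:proportional}
B_{obs}=(1-\rho)B_{crude}
\end{equation}
for some constant $\rho$. Since $m_a$ and $m_{\na}$ are arbitrary, conditioning on $C$ shows that Equations \ref{eq:proportional} and \ref{eq:criterion} are equivalent. This proves (iii).

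Assume (iii). Let $H$ be the span of $1$, $1/x$ and $1/(1-x)$, i.e., the polynomials of degree at most two divided by $x(1-x)$. Equation \ref{eq:criterion} says that
\begin{equation}\label{eq:H}
E[h(T)|C]=\rho h(S)+(1-\rho)h(\pi)\quad\text{for all } h\in H.
\end{equation}
Define
\[
\phi(x)=\frac{(x-\pi)^2}{x(1-x)},\qquad g(x)=\frac{x-\pi}{x(1-x)}=\frac{1-\pi}{1-x}-\frac{\pi}{x}
\]
and note that $g$ is strictly increasing. The functions $\phi(x)$, $g(x)$ and $xg(x)$ belong to $H$ and vanish at $\pi$. Hence,
\begin{align}
E[\phi(T)|C]&=\rho\,\phi(S),\label{eq:phi}\\
E[(S-T)g(T)|C]&=0.\label{eq:g}
\end{align}
Equation \ref{eq:phi} gives $\rho>0$, because $T$ is not constant. Equation \ref{eq:proportional} at $(S,0)$ reads $E[\var(S|D)/T]=(1-\rho)\var(S)/\pi$. So, $\rho\leq1$, with equality only if $S=T$. Equation \ref{eq:proportional} now yields the stated formula and (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:binary}]
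Let $I$ be the indicator of $C=c$, and let $\Delta=p(a|c)-p(a|\nc)\neq0$. Then, $B_{crude}(I,0)=\Delta p(c)p(\nc)/\pi$ and, by Bayes' rule,
\[
B_{obs}(I,0)=E\Big[\frac{\Delta\,p(c|D)p(\nc|D)}{T}\Big]=\frac{\Delta p(c)p(\nc)}{\pi}\int\frac{p(d|c)p(d|\nc)}{p(d|a)}\,\mathrm{d}\nu .
\]
Thus, $B_{obs}(I,0)=\lambda(p(c|a))B_{crude}(I,0)$. Likewise, $B_{obs}(0,I)=\lambda(p(c|\na))B_{crude}(0,I)$. So, Equation \ref{eq:proportional} holds for some $\rho$ if and only if Equation \ref{eq:balance} holds.

Let the two densities be positive. They are distinct because $T$ is not constant, so $\lambda$ is strictly convex. The integrand is at most $2p(d|c)+2p(d|\nc)$, so $\lambda$ is continuous on $[0,1]$, with $\lambda(0)=\lambda(1)=1$. Hence, $\lambda$ strictly decreases up to some $x^*\in(0,1)$ and strictly increases afterwards. Say that $\Delta>0$. As $p(c)$ grows, $p(c|\na)<p(c|a)$ both increase continuously from $0$ to $1$. The difference $\lambda(p(c|a))-\lambda(p(c|\na))$ is negative while $p(c|a)\leq x^*$, positive once $p(c|\na)\geq x^*$, and strictly increasing in between. So, it has exactly one zero.

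Finally, let $D$ be binary, and write $y=p(d|c)$, $z=p(d|\nc)$, $q=xy+(1-x)z$ and $o=x/(1-x)$. Then, $1-\lambda(x)=(y-z)^2x(1-x)/(q(1-q))$ and, thus,
\[
\frac{(y-z)^2}{1-\lambda(x)}=o\,y(1-y)+\frac{z(1-z)}{o}+y(1-z)+z(1-y).
\]
Two distinct odds $o$ and $o'$ give the same value if and only if $oo'y(1-y)=z(1-z)$. For the odds of $p(c|a)$ and $p(c|\na)$, this is Equation \ref{eq:product}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}]
If (i) holds, then $T=p(a|D_j)$ by (O1), and the distribution of $T$ given $C$ depends only on $Z$. So, Equation \ref{eq:criterion} is the same for $(A,C,D)$ as for $(A,Z,D_j)$. By Theorem \ref{the:binary}, safety is then equivalent to (ii). We now prove in four steps that safety implies (i).

Vectors are compared componentwise. Discard the null set of values $x$ of $C_j$ with $p(C_j\leq x)=0$ or $p(C_j\geq x)=0$, and the null set where the marginal density of $D_j$ is infinite. Conditional expectations are computed from the densities, so that they are defined at every remaining point. Write $e(c)=p(a|c)$, and let $e^-<\pi<e^+$ be the infimum and supremum of $e$. Let $\Omega$ be the set of values of $C$ at which Equation \ref{eq:criterion} holds, so $p(C\in\Omega)=1$. By positivity, $p(C,D)$ and $p(C)p(D)$ have the same null sets. Hence, $S=T$ would make $T$ constant. Therefore, $0<\rho<1$.

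\emph{Step 1: A second copy of the confounder.} As is common for correlation inequalities, we duplicate a variable. Let $C'$ be drawn from $p(C|D)$, independently of $C$ given $D$. Then, $C'$ is distributed as $C$, and conditioning on $C=c$ does not change its null sets. By (O2), $D_j$ is stochastically non-decreasing in $C_j$, and so is $C_j'$ in $D_j$. Together with (O1) and (O3), this implies that $T$ is non-decreasing in $D$, and that $p(C'\not\geq b|C=c)$ is non-increasing in $c$ for each $b$. The latter gives
\begin{equation}\label{eq:tail}
p(C'\not\geq b|C=c)\leq p(C\not\geq b)/p(C\leq c).
\end{equation}

Given $C=c$ and $C'=c'$, the $D_j$ are independent, with densities proportional to $p(d_j|c_j)p(d_j|c_j')/p(d_j)$. These can be normalized for all $c$ and $c'$. To see it, fix a value $d^0$ of $D_j$. By (O2), the inequality $p(d_j|x)/p(d_j|c_j)\geq p(d^0|x)/p(d^0|c_j)$ holds for all $x\geq c_j$ if $d_j\geq d^0$, and for all $x\leq c_j$ otherwise. Integrating over those $x$ bounds $p(d_j)/p(d_j|c_j)$ away from zero. Thus, we can define the bounded symmetric function
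\[
G(c,c')=E[g(T)|C=c,C'=c'].
\]
Since $E[e(C')|C,D]=T$, Equation \ref{eq:g} becomes
\begin{equation}\label{eq:flow}
E\big[(e(c)-e(C'))\,G(c,C')\,\big|\,C=c\big]=0\quad\text{for all } c\in\Omega .
\end{equation}

\emph{Step 2: Monotonicity of $G$.} Call $j$ relevant if $T$ is not almost surely a function of the components of $D$ other than $D_j$. By independence, $T$ is almost surely a function of the relevant components, so there is at least one. Write $c'\sim c''$ if the distributions $p(D_j|c_j')$ and $p(D_j|c_j'')$ coincide for every relevant $j$. We claim that, for all $c$ and all $c'\leq c''$,
\begin{equation}\label{eq:monotone}
G(c,c')\leq G(c,c''),\text{ with equality only if } c'\sim c''.
\end{equation}
Change one coordinate at a time. Replacing $c_j'$ with $c_j''$ multiplies the conditional density of $D_j$ by the non-decreasing function $r(d_j)=p(d_j|c_j'')/p(d_j|c_j')$, up to normalization. So, $G$ increases by $\cov(r,\bar g)/E[r]$. Here, moments refer to the conditional distribution before the change, and $\bar g(d_j)$ is the average of $g(T)$ over the other components. Two non-decreasing functions of a real random variable have non-negative covariance, which is zero only if one of them is almost surely constant. If $r$ is constant, then $p(D_j|c_j')=p(D_j|c_j'')$. If $\bar g$ is constant, then $j$ is not relevant, because $T$ is non-decreasing in $d_j$, $g$ is strictly increasing and the densities are positive. This proves the claim.

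\emph{Step 3: Two extreme points.} We show that there are $u,b\in\Omega$ such that
\begin{equation}\label{eq:extreme}
e(u)=e^+,\quad e(b)=e^-,\quad G(b,c)\leq0\leq G(u,c)\ \text{ for all } c.
\end{equation}
If $C$ takes finitely many values, let $u$ be the greatest and $b$ the least. By Equation \ref{eq:monotone}, Equation \ref{eq:flow} at $u$ forces $G(u,b)\leq0$, and at $b$ it forces $G(u,b)\geq0$. So, $G(u,b)=0$ and Equation \ref{eq:extreme} follows.

In general, choose $u_n,b_n\in\Omega$ such that every $c$ satisfies $b_n\leq c\leq u_n$ for all large $n$. This is possible because the events $C\geq c$ and $C\leq c$ have positive probability. Then, $e(u_n)\to e^+$, $e(b_n)\to e^-$ and $p(b_n\leq C\leq u_n)\to1$. Let $p_n$ and $E_n$ denote conditioning on $C=u_n$, and let $W=e^+-e(C')\in[0,1]$. By Equation \ref{eq:criterion},
\[
\frac{E_n[W]}{(e^-)^2}=\frac{E_n[e^+-T]}{(e^-)^2}\geq E_n\Big[\frac1T-\frac1{e^+}\Big]\to(1-\rho)\Big(\frac1\pi-\frac1{e^+}\Big)>0 .
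\]
So, $w=\liminf E_n[W]$ is positive. Moreover, Equation \ref{eq:flow} gives
\begin{equation}\label{eq:limit}
E_n[W\,G(u_n,C')]\to0 .
\end{equation}
Let $\gamma_n=G(u_n,b_n)$. By Equations \ref{eq:tail} and \ref{eq:monotone},
\begin{equation}\label{eq:likely}
p_n\big(G(u_n,C')\geq\gamma_n\big)\geq p_n(C'\geq b_n)\to1 .
\end{equation}
Hence, $E_n[W\,G(u_n,C')]\geq\gamma_nE_n[W]-o(1)$, and Equation \ref{eq:limit} gives $\limsup\gamma_n\leq0$. The same argument with the order reversed, conditioning on $C=b_n$ and using the weight $e(C')-e^-$, gives $\liminf\gamma_n\geq0$. Therefore, $\gamma_n\to0$.

Now, fix $b$ with $p(C\not\geq b)<w/2$, and suppose that $G(c,b)=\gamma>0$ for some $c$. For large $n$, we have $G(u_n,C')\geq\gamma$ on the event $C'\geq b$. Using Equation \ref{eq:likely} on its complement, we obtain
\[
E_n[W\,G(u_n,C')]\geq\gamma\big(E_n[W]-p_n(C'\not\geq b)\big)-|\gamma_n|-o(1).
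\]
By Equation \ref{eq:tail}, the right-hand side has lower limit at least $\gamma w/2$. This contradicts Equation \ref{eq:limit}. So, $G(b,c)\leq0$ for all $c$. Reversing the order gives a point $u$ with $G(u,c)\geq0$ for all $c$.

For large $n$, we have $0\geq G(b,u_n)\geq G(b,u)\geq0$ and, thus, $u_n\sim u$. So, $E_n[1/T]$ is eventually constant. By Equation \ref{eq:criterion} and $\rho>0$, so is $e(u_n)$, which must then equal $e^+$. Likewise, $e(b_n)=e^-$ for large $n$. Replacing $u$ and $b$ with such points $u_n\geq u$ and $b_n\leq b$ gives Equation \ref{eq:extreme}.

\emph{Step 4: Reduction to a binary confounder.} By Equation \ref{eq:extreme}, $G(u,b)=0$, and the integrand in Equation \ref{eq:flow} at $u$ is non-negative. So, $G(u,c)=0$ for almost every $c$ with $e(c)<e^+$. For such $c$, the componentwise minimum $c\wedge b$ satisfies
\[
0\leq G(u,c\wedge b)\leq G(u,c)=G(u,b)=0 .
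\]
Hence, $c\sim c\wedge b\sim b$ by Equation \ref{eq:monotone}. Likewise, $c\sim u$ for almost every $c$ with $e(c)>e^-$. Note that every $c$ has $e(c)<e^+$ or $e(c)>e^-$.

Take a relevant $j$. If $p(D_j|u_j)=p(D_j|b_j)$, then $D_j$ would be independent of $C_j$, and $j$ would not be relevant. So, these two distributions differ, and no $c$ satisfies both $c\sim b$ and $c\sim u$. It follows that, almost surely, either $S=e^-$ and $p(D_j|C_j)=p(D_j|b_j)$, or $S=e^+$ and $p(D_j|C_j)=p(D_j|u_j)$. The indicator $Z$ of $S=e^+$ is therefore almost surely a function of $C_j$. It equals $E[Z|C_j]$, which is non-decreasing by (O1) and (O3). This proves (i).

It remains to prove the last statement of the theorem. Take an ordered design with no outcome of the stated kind. By centering and rescaling as in the proof of Theorem \ref{the:criterion}, $B_{obs}(f,-f')=0$ whenever $f$ and $f'$ are bounded, non-decreasing and $B_{crude}(f,-f')=0$. Non-decreasing functions of independent variables have non-negative covariance \citep{Esary1967}. So, $\kappa=\cov(f,S)/\var(S)\geq0$ for every bounded non-decreasing $f$. Both
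\[
\Big(f,\,-\frac{1-\pi}{\pi}\kappa S\Big)\quad\text{and}\quad\Big(\frac{\pi}{1-\pi}\kappa S,\,-f\Big)
\]
have $B_{crude}=0$ and, thus, $B_{obs}=0$. Define $\rho$ by $B_{obs}(0,S)=(1-\rho)B_{crude}(0,S)$. The first pair shows that Equation \ref{eq:proportional} holds at $(f,0)$, and in particular at $(S,0)$. The second then shows that it holds at $(0,f)$. A finite signed measure on $\mathbb{R}^k$ is determined by its values on upper orthants. So, Equation \ref{eq:proportional} holds for all bounded functions, and the design is safe.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:continuous}]
Assume that the design is safe. Since $E[S]=\pi$, continuity and connectedness give a point $c_0$ in the support with $p(a|c_0)=\pi$. Choose points $c_n\to c_0$ at which Equation \ref{eq:phi} holds. By Fatou's lemma,
\[
\int\phi(p(a|d))\,p(d|c_0)\,\mathrm{d}\nu\leq\liminf\rho\,\phi(p(a|c_n))=0 .
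\]
As $p(d|c_0)>0$, this gives $T=\pi$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:gap}]
If the design is safe and $p(d|C)\geq\epsilon>0$ for all $d$, then Equation \ref{eq:phi} gives $\phi(S)\geq\epsilon\max_d\phi(p(a|d))>0$. So, $S$ is bounded away from $\pi$. If moreover $D$ is binary, then both left-hand sides in Equation \ref{eq:criterion} are affine in $p(d|C)$ with non-zero slope. Eliminating $p(d|C)$ gives $h(S)=0$ for a non-zero $h\in H$, which has at most two zeros.

Conversely, let $S$ be bounded away from $\pi$. For distinct $t_1,t_2,t_3\in(0,1)$ and $\rho\in(0,1)$, set
\[
\ell_i(x)=\frac{t_i(1-t_i)}{x(1-x)}\prod_{j\neq i}\frac{x-t_j}{t_i-t_j},\qquad p(D=i|C)=\rho\ell_i(S)+(1-\rho)\ell_i(\pi).
\]
By Lagrange interpolation, $h=\sum_ih(t_i)\ell_i$ for every $h\in H$. So, the three numbers $p(D=i|C)$ sum to one, and Equation \ref{eq:H} holds with $t_D$ in place of $T$. It suffices to choose the parameters so that these numbers are bounded below by a positive constant and $T=t_D$. The latter means that $E[p(D=i|C)(S-t_i)]=0$ for each $i$. Every $\ell_i(x)(x-t_i)$ is a multiple of $V(x)=\prod_j(x-t_j)/(x(1-x))$. Thus, the three conditions reduce to
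\begin{equation}\label{eq:nodes}
\rho E[V(S)]+(1-\rho)V(\pi)=0 .
\end{equation}
Let $\mu_r=E[(S-\pi)^r/(S(1-S))]$, so that $\mu_2>0$, and let $\alpha>0$ be small.

If $\mu_3=0$, take $(t_1,t_2,t_3)=(\pi-\alpha,\pi,\pi+\tau)$ with $\tau=\alpha\mu_2/(\mu_2+\alpha\mu_1)$. Then, $V(\pi)=0$ and $E[V(S)]=(\alpha-\tau)\mu_2-\alpha\tau\mu_1=0$, so Equation \ref{eq:nodes} holds for every $\rho$. Since $S$ stays away from $[t_1,t_3]$, both $\ell_1(S)$ and $\ell_3(S)$ lie between positive constants. As $\ell_1(\pi)=\ell_3(\pi)=0$, any small $\rho$ works.

If $\mu_3\neq0$, take $(t_1,t_2,t_3)=(\pi-\alpha,\pi+\alpha,\pi+\tau)$ and $\rho=\alpha^{3/2}$. Equation \ref{eq:nodes} becomes
\[
\mu_3-\alpha^2\mu_1-\tau(\mu_2-\alpha^2\mu_0)+\frac{(1-\rho)\alpha^{1/2}\tau}{\pi(1-\pi)}=0 .
\]
Let $\tau$ be its solution. As $\alpha\to0$, $t_3$ tends to $t^*=\pi+\mu_3/\mu_2=E[S\phi(S)]/E[\phi(S)]$, which lies in $(0,1)$ and differs from $\pi$. For $i=1,2$, we have $\ell_i(\pi)\to0.5$ and $\rho\ell_i(S)=O(\alpha^{1/2})$, so $p(D=i|C)\to0.5$. Finally, $\ell_3(\pi)=O(\alpha^2)$, so $p(D=3|C)/\rho\to\phi(S)/\phi(t^*)$, which is bounded away from zero. These limits are uniform in $C$. Hence, any small $\alpha$ works.
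\end{proof}

\begin{proof}[Proof of Theorem \ref{the:cube}]
Let $\eta=1-2\varepsilon$ and $Kv(c)=E[v(D)|C=c]$. The operator $K$ is symmetric, and it multiplies each monomial $\prod_{j\in J}c_j$ by $\eta^{|J|}$ \citep[see][Chapter 2]{ODonnell2014}. In particular, it is invertible for $\eta>0$. Let $c^j$ be $c$ with its $j$-th coordinate flipped. The derivative of $Kv(c)$ at $\varepsilon=0$ is $\sum_j(v(c^j)-v(c))$, and this operator multiplies the same monomial by $-2|J|$. It multiplies a regular function $f$ of degree $s$ by $-2s$. So, $f$ contains only monomials of degree $s$, and $Kf=\eta^sf$.

Assume (i)--(iii). Since $Kf=\eta^sf$, we have $p(f(D)\neq f(C)|C)=(1-\eta^s)/2$. So, $f(D)$ is a non-differential proxy of $f(C)$ with equal sensitivity and specificity. The binary design $(A,f(C),f(D))$ satisfies Equation \ref{eq:balance} by (iii) and symmetry. By (i) and (ii), it has the same $S$, the same $T$ and the same Equation \ref{eq:criterion} as $(A,C,D)$. Hence, the latter is safe for every $\varepsilon$.

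Conversely, assume safety for infinitely many $\varepsilon$. Write $e(c)=p(a|c)$ and let $p$ be the mass function of $C$, so that $T=K(pe)/Kp$ as a function of $D$. By Equation \ref{eq:phi}, the constant in Equation \ref{eq:H} must be $\rho(\varepsilon)=E[\phi(T)]/E[\phi(S)]$. With this choice, both sides of Equation \ref{eq:H} are rational in $\varepsilon$, with no pole in $[0,0.5]$. So, they agree on the whole interval. We examine its two ends.

First, let $\eta\to0$. The function $p(e-\pi)$ is not zero. Let $r$ be the lowest degree of its monomials, and let $2^{-k}\psi$ be its part of that degree. Then, $T-\pi=\eta^r(\psi+O(\eta))$, where $r\geq1$ because $E[S]=\pi$. Moreover, $K$ tends to the uniform average. By Equation \ref{eq:phi},
\[
\eta^{-2r}\rho(\varepsilon)\,\phi(e(c))\to\frac{2^{-k}\sum_d\psi(d)^2}{\pi(1-\pi)}>0\quad\text{for every } c.
\]
So, $\phi(S)$ is a positive constant. As $\phi$ strictly decreases up to $\pi$ and strictly increases afterwards, $S$ takes one value on each side of $\pi$. Thus, (i) holds for $f=\operatorname{sign}(e-\pi)$. The likelihood ratio $L=p(C|a)/p(C|\na)$ satisfies $L+1/L-2=\phi(S)/(\pi(1-\pi))$. So, $L=l^{f(C)}$ for some $l>1$. From $E[L|\na]=1$, we get $p(f(C)=-1|\na)=l/(1+l)=p(f(C)=1|a)$, which is (iii).

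Next, fix $c$. Let $x=e(c)$, let $y$ be the other value of $S$, and let $s(c)$ be the number of flips that change $f$ at $c$. Apply Equation \ref{eq:H} at $c$ to $h(z)=(z-x)^2/(z(1-z))$, and differentiate at $\varepsilon=0$, where $T=e$. Since $h(x)=h'(x)=0$, the result is $s(c)h(y)=-\rho'(0)h(\pi)$. That is,
\[
s(c)=-\rho'(0)\,\phi(x)\,\frac{x(1-x)\,y(1-y)}{(x-y)^2\,\pi(1-\pi)} .
\]
This does not depend on $c$, because $\phi(x)=\phi(y)$. As $f$ is not constant, it is regular. Then, $K$ maps the span of $1$ and $f$ onto itself. By Equation \ref{eq:criterion}, $K(1/T)$ lies in this span. Since $K$ is invertible, so does $1/T$, which proves (ii).

Finally, let $C$ be uniform. A regular function has mean zero. So, with $q=p(f(C)=1|a)\neq0.5$, condition (iii) gives $0.5=\pi q+(1-\pi)(1-q)$. Hence, $\pi=0.5$, and (i) gives $S=(1+\beta f(C))/2$. Conversely, for this $S$ we have $T=(1+\beta\delta f(D))/2$, and (i)--(iii) hold. Equation \ref{eq:phi} then gives $\rho=\delta^2(1-\beta^2)/(1-\beta^2\delta^2)$, which is Equation \ref{eq:pearl}.
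\end{proof}

\end{document}
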